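# The Exact Asymptotic Regret of Multi-armed Bandits under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal coefficient of $\log T$ in the regret of $(\epsilon,\delta)$-differentially private multi-armed bandits, for arbitrary reward distributions on $[0,1]$ and every rate $\delta=T^{-\gamma+o(1)}$. For Bernoulli rewards, when each user is a row of a reward table, the optimal regret is
$$\sum_{i\ge2}\Delta_i\left[\frac{\log T}{K_i}+\Big(\frac1{d_i}-\frac1{K_i}\Big)\log\min\Big\{T,\frac1\delta\Big\}\right]+o(\log T),\tag{1}$$
where $K_i$ is the Lai–Robbins divergence and $d_i$ is its counterpart under pure privacy. Wang and Zhu (2024) identified the order of the extra regret, but the coefficient was known only for Bernoulli rewards with $\delta=0$. We also show that three definitions of bandit privacy, which coincide when $\delta=0$, have different optimal regrets when $\delta>0$. If the attacker chooses its target after seeing actions, the coefficient can be strictly larger, and we determine it too. If privacy is required only on fixed reward lists, it is asymptotically free with $N$ arms exactly when $\gamma\le N-1$. Finally, a policy that does not know $T$ can attain the non-private optimum while giving user $t$ an $(\epsilon,\delta_t)$ guarantee with $\sum_t\delta_t$ arbitrarily small. This is impossible if $\delta_t=O(t^{-1-\beta})$ for some $\beta>0$.

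**Keywords:** multi-armed bandits, approximate differential privacy, asymptotic optimality, regret lower bounds

## 1. Introduction

In a multi-armed bandit, a player repeatedly pulls one of $N$ arms and receives a random reward from it. Without privacy, the best possible regret on a fixed instance is known exactly to first order. A suboptimal arm $i$ must be pulled $(1+o(1))\log T/K_i$ times, and that many pulls suffice (Lai and Robbins, 1985; Burnetas and Katehakis, 1996; Honda and Takemura, 2010).

When rewards are the responses of people, the pulls can disclose them, so the policy should be differentially private. Under pure $\epsilon$-privacy the regret is at least of order $N\log T/\epsilon$. Wang and Zhu (2024) observed that allowing $\delta>0$ changes this. Under their definition of global privacy, and for comparable gaps, the extra regret has order
$$\frac N\epsilon\log\frac{(e^\epsilon-1)T+\delta T}{(e^\epsilon-1)+\delta T},$$
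and the logarithm equals $\log\min\{T,1/\delta\}+O_\epsilon(1)$. This suggests that approximate privacy can be asymptotically free. However, $\delta$ is normally chosen to shrink with the number of users, and bounds up to constant factors cannot say what it is then worth.

We ask for the analogue of the Lai–Robbins theorem under $(\epsilon,\delta)$-privacy. The answer depends on what the attacker may vary: one entry of a fixed reward list (*view* privacy), one row of a reward table (*table* privacy), or one reward selected in response to the actions (*adaptive* privacy). Let $\delta=T^{-\gamma+o(1)}$.

- **Table privacy** (Theorems 5 and 11). We find the optimal coefficient for all reward distributions on $[0,1]$. It is the non-private coefficient at $\gamma=0$ and the pure-privacy coefficient for all $\gamma\ge1$. Thus the customary choice $\delta\le1/T$ gains nothing to first order.
- **Adaptive privacy** (Theorems 5 and 11). We again find the optimal coefficient. For $0<\gamma<1$ it exceeds the table coefficient on every Bernoulli instance on which pure privacy has a cost.
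- **View privacy** (Theorems 6 and 11). The non-private coefficient is attainable on all instances if and only if $\gamma\le N-1$. At $\delta=1/T$, the ratio of the table optimum to the view optimum therefore grows like $1/\epsilon$ as $\epsilon\to0$.
- **Unknown horizon** (Theorems 6 and 13). Under table privacy, the non-private coefficient is attainable with $\delta_t=a/(t\log^2(t+1))$ for any $a>0$, but not with $\delta_t=t^{-1-\beta}$.

For example, take Bernoulli means $0.9$ and $0.1$ and $\epsilon=0.1$. Our formulas give the following optimal numbers of pulls of the worse arm, in units of $\log T$.

| | $\delta$ fixed | $\delta=T^{-1/2}$ | $\delta=T^{-1}$ | $\delta=0$ |
|---|---|---|---|---|
| View | 0.57 | 0.57 | 0.57 | 12.57 |
| Table | 0.57 | 6.57 | 12.57 | 12.57 |
| Adaptive | 0.57 | 7.42 | 12.57 | 12.57 |

The new feature of $\delta>0$ is that the *time* of a pull matters. A pull placed at random among $1/\delta$ rounds needs no noise under table privacy, even though everyone sees where it was placed. A policy cannot postpone all its exploration, because it must be nearly sure of an arm before playing it for that long. Our lower bound resolves this tradeoff for every exploration schedule.

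## 2. Related Work

Mishra and Thakurta (2015) began the study of private stochastic bandits. For pure privacy, the order of the regret follows from Shariff and Sheffet (2018) and Sajed and Sheffet (2019). The closest result to ours is due to Azize et al. (2025). They introduced $d_i$ for Bernoulli rewards, proved the corresponding lower bound for $\delta=0$, and matched it within any factor larger than one. We use their idea of passing through an intermediate reward distribution, paying for one step by privacy and for the other by a change of measure. The underlying coupling argument is in the style of Karwa and Vadhan (2018). To our knowledge, our result for general bounded rewards is new even when $\delta=0$.

For $\delta>0$, our starting point is Wang and Zhu (2024). Their Definition 3 averages over the instance and lets the revised round depend on the arm pulled. Adaptive privacy is its worst-case counterpart with a single revision, and is the bandit form of the model of Jain et al. (2023). Azize and Basu (2024) formalized view and table privacy, and showed that they agree for $\delta=0$ but admit different policies for $\delta>0$. We show that the optimal regrets differ too. A recent preprint (arXiv:2612.44592) recovers the non-private coefficient when a user's own arm is hidden from the attacker. Here all arms are visible.

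Our policies guess the instance and then verify the guess, in the tradition of Agrawal et al. (1989) and Graves and Lai (1997). They use truncated Laplace noise (Geng et al., 2020), which is also the perturbation in Lemma 15 of Wang and Zhu (2024).

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

An instance $I=(D_1,\dots,D_N)$ consists of $N\ge2$ distributions on $[0,1]$ with means $\mu_i$. We assume that the best arm is unique and has mean less than one, and we call it arm 1 in the analysis. Let $\Delta_i=\mu_1-\mu_i$, let $N_i(n)$ count the pulls of arm $i$ in the first $n$ rounds, and let $Reg(T)=\sum_i\Delta_i\mathbb E[N_i(T)]$.

Unless stated otherwise, a policy may depend on $T$. It is *consistent* if $Reg(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance. For action and reward vectors $\boldsymbol a,\boldsymbol r$, write
$$\pi(\boldsymbol a|\boldsymbol r)=\prod_t\Pr[\text{arm }a_t\text{ is pulled in round }t\mid a_1,r_1,\dots,a_{t-1},r_{t-1}].$$

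### 3.2 Three Definitions of Privacy

An *environment* $w$ assigns a reward $w_t(a_1,\dots,a_t)\in[0,1]$ to each action prefix. Let $w(\boldsymbol a)$ be the resulting reward vector.

**Definition 1** *A policy is $(\epsilon,\delta)$-private if all neighboring environments $w,w'$ satisfy*
$$\sum_{\boldsymbol a}\big(\pi(\boldsymbol a|w(\boldsymbol a))-e^\epsilon\pi(\boldsymbol a|w'(\boldsymbol a))\big)_+\le\delta.\tag{2}$$
*Neighbors are defined in one of three ways.*

- *View privacy: rewards do not depend on the actions, and $w_t=w'_t$ for all but one $t$.*
- *Table privacy: the reward in round $t$ depends only on $a_t$, and $w_t=w'_t$ for all but one $t$.*
- *Adaptive privacy: for each $\boldsymbol a$, the vectors $w(\boldsymbol a)$ and $w'(\boldsymbol a)$ differ in at most one entry.*

Eq. (2) is the usual inequality $\Pr_w[S]\le e^\epsilon\Pr_{w'}[S]+\delta$ for all sets $S$ of action vectors. It also holds for prefixes of the action vector. Adaptive privacy implies table privacy, which implies view privacy. A policy is *$(\epsilon,\delta_t)$-table private* if Eq. (2) holds with $\delta_t$ whenever the tables differ in round $t$.

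Throughout, $N$ and $\epsilon>0$ are fixed, and $\delta\in[0,1/2]$ may depend on $T$. We put $L=\log T$, assume that $\log(1/\delta)/L\to\gamma\in[0,\infty]$, and put $u=\min\{\gamma,1\}$. Asymptotic notation may depend on the instance and on $\epsilon$.

### 3.3 The Optimal Coefficients

**Definition 2** *Fix $i\ge2$. Let $Q$ range over distributions on $[0,1]$, and let $G$ range over those with mean at least $\mu_1$. Put*
$$\kappa(Q,G)=\epsilon\,TV(D_i,Q)+KL(Q\|G),\qquad K_i=\inf_G KL(D_i\|G),\qquad d_i=\inf_{Q,G}\kappa(Q,G).$$
*For $x,y\ge0$, with $0\cdot\infty=0$, let*
$$\mathcal I_i(x,y)=\inf\big\{x\,\kappa(Q,G)+y\,KL(D_i\|G)\;:\;\epsilon x\,TV(D_i,Q)\le\gamma\big\}.$$
*Finally, let $C_0=\sum_{i\ge2}\Delta_i/K_i$ and*
$$c_i^{\rm ad}=\inf\{x:\mathcal I_i(x,0)\ge1\},\qquad c_i^{\rm tab}=\frac u{d_i}+\inf\Big\{y\ge0:\mathcal I_i\Big(\frac u{d_i},y\Big)\ge1\Big\}.$$

Here $C_0$ is the non-private optimum. The quantity $\mathcal I_i(x,y)$ measures the evidence against arm $i$ from $xL$ samples protected by noise and $yL$ unprotected samples. We have $0<d_i\le K_i<\infty$, the first inequality by Pinsker's inequality. The definition also gives
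$$\mathcal I_i(x,y)\ge xd_i,\qquad \mathcal I_i(sx,sy)\ge s\,\mathcal I_i(x,y)\quad(s\ge1).\tag{3}$$

**Lemma 3** *Both coefficients equal $1/K_i$ if $\gamma=0$, and $1/d_i$ if $\gamma\ge1$.*

*If $D_i$ is Bernoulli, let $\phi(z)=\epsilon(z-\mu_i)+kl(z,\mu_1)$, where $kl$ is the Bernoulli divergence, and let $z^*$ minimize $\phi$ on $[\mu_i,\mu_1]$. Then $K_i=kl(\mu_i,\mu_1)$, $d_i=\phi(z^*)$, and*
$$c_i^{\rm tab}=\frac u{d_i}+\frac{1-u}{K_i},\qquad c_i^{\rm ad}\text{ is the root }x\text{ of }\;x\,\phi\Big(\min\Big\{z^*,\mu_i+\frac{\gamma}{\epsilon x}\Big\}\Big)=1.$$
*Moreover, $d_i<K_i$ exactly when $e^\epsilon\mu_i(1-\mu_1)<\mu_1(1-\mu_i)$. In that case $c_i^{\rm tab}<c_i^{\rm ad}$ for all $0<\gamma<1$.*

**Proof** If $\gamma=0$, then $\mathcal I_i(x,y)=(x+y)K_i$. If $\gamma\ge1$ and $xd_i<1$, a nearly optimal pair for $d_i$ satisfies the constraint, so $\mathcal I_i(x,0)<1$. With Eq. (3), this proves the first claim.

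Rounding a reward $r$ to a Bernoulli variable of mean $r$ preserves means, fixes a Bernoulli $D_i$, and does not increase $TV$ or $KL$. So $Q$ and $G$ can be taken Bernoulli. By monotonicity of $kl$, we can further take $G=\mathrm{Ber}(\mu_1)$ and $Q=\mathrm{Ber}(z)$ with $z\in[\mu_i,\mu_1]$.

Since $\phi$ is strictly convex, this gives the formula for $c_i^{\rm ad}$. Since $\epsilon(z^*-\mu_i)<d_i$, the point $z^*$ is feasible at $x=u/d_i$. Hence $\mathcal I_i(u/d_i,y)=u+yK_i$, which gives $c_i^{\rm tab}$. The condition for $d_i<K_i$ is $\phi'(\mu_i)<0$.

For the last claim, put $c=c_i^{\rm tab}$, $\theta=\gamma/(cd_i)\in(0,1)$ and $z=\mu_i+\theta(z^*-\mu_i)$. Then $\epsilon c(z-\mu_i)<\gamma$, and strict convexity gives $c\phi(z)<c(\theta d_i+(1-\theta)K_i)=1$. Both inequalities survive a small increase of $c$, so $c_i^{\rm ad}>c$. ■

## 4. Regret Lower Bounds

Fix a consistent policy, an instance $I$ and an arm $i\ge2$. Call $(Q,G)$ *admissible* if $G$ has mean in $(\mu_1,1)$ and $KL(Q\|G)<\infty$. Restricting to admissible pairs does not change the infima in Definition 2. Indeed, mixing $G$ with weight $\theta$ of a Bernoulli law whose mean is in $(\mu_1,1)$ raises each divergence by at most $-\log(1-\theta)$.

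Let $I'$ be $I$ with $D_i$ replaced by such a $G$. Arm $i$ is optimal in $I'$. For constants $C$ and $s\in(0,1]$, consistency and Markov's inequality give
$$\Pr\nolimits_{I'}\big[N_i(\lfloor T^s\rfloor)\le CL\big]\le T^{-s+o(1)}.\tag{4}$$

Choose $n\le T$ and laws $Q_1,\dots,Q_n\ll G$, and let $U=\{t:Q_t\ne D_i\}$. Run the policy on $I$ for $n$ rounds, obtaining $(\boldsymbol a,\boldsymbol r)$. When $a_t=i$, draw a revised reward $r'_t\sim Q_t$ from a maximal coupling with $r_t$. Otherwise put $r'_t=r_t$. The policy never sees $\boldsymbol r'$.

For fixed $\boldsymbol a$, let $W_{\boldsymbol a}$ be the product of these couplings. Thus $(\boldsymbol a,\boldsymbol r,\boldsymbol r')$ has law $\pi(\boldsymbol a|\boldsymbol r)\,dW_{\boldsymbol a}$. Define
$$\boldsymbol r^t=(r_1,\dots,r_t,r'_{t+1},\dots,r'_n),\qquad H_t=|\{s>t:r_s\ne r'_s\}|,\qquad \Gamma=\epsilon H_0+\sum_{t:a_t=i}\log\frac{dQ_t}{dG}(r'_t).$$

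**Lemma 4** *Let $E$ be an event on which $N_i(n)\le n_0$, $\Gamma\le g$, and $\epsilon H_t\le h_t$ for all $t\in U$. Then*
$$\Pr[E]\le e^g\Pr\nolimits_{I'}[N_i(n)\le n_0]+\mathrm{Err},$$
*where $\mathrm{Err}=0$ if $U$ is empty, and otherwise the following bounds hold.*

*(a) Under $(\epsilon,\delta_t)$-table privacy, $\mathrm{Err}\le\sum_{t\in U}e^{h_t}\delta_t$.*

*(b) Under adaptive privacy, $\mathrm{Err}\le n_0\delta\max_{t\in U}e^{h_t}$.*

*(c) Under view privacy, suppose all laws are Bernoulli, and let $W_{\boldsymbol a,t}$ be the law of $\boldsymbol r^t$ under $W_{\boldsymbol a}$. If $W_{\boldsymbol a,t}(\boldsymbol r^t)\le V\cdot\mathrm{Ber}(\mu_1)^{\otimes n}(\boldsymbol r^t)$ on $E$ for all $t$, then $\mathrm{Err}\le V\delta\sum_{t\in U}e^{h_t}$.*

**Proof** Put $\xi_t=(\pi(\boldsymbol a|\boldsymbol r^t)-e^\epsilon\pi(\boldsymbol a|\boldsymbol r^{t-1}))_+$, which vanishes unless $r_t\ne r'_t$. Revising the rewards one at a time, starting with the latest, gives
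$$\pi(\boldsymbol a|\boldsymbol r)\le e^{\epsilon H_0}\pi(\boldsymbol a|\boldsymbol r')+\sum_{t\in U}e^{\epsilon H_t}\xi_t.$$
Integrate over $E$ against $W_{\boldsymbol a}$ and sum over $\boldsymbol a$. On $E$ we have $e^{\epsilon H_0}\le e^g/\prod_{t:a_t=i}\frac{dQ_t}{dG}(r'_t)$. By a change of measure, the first term contributes at most $e^g\Pr_{I'}[N_i(n)\le n_0]$. Let Err be the contribution of the second term.

For (a), draw a coupled pair of rewards in advance for every round and arm. Consider the table that uses original rewards through round $t$ and revised rewards afterwards. Its reward vector along $\boldsymbol a$ is $\boldsymbol r^t$, and the tables for $t$ and $t-1$ are neighbors. Averaging Eq. (2) over the draw gives $\sum_{\boldsymbol a}\int\xi_t\,dW_{\boldsymbol a}\le\delta_t$.

For (b), use instead the environment that gives original rewards at the first $k$ pulls of arm $i$ and revised rewards at later pulls. The environments for $k$ and $k-1$ are adaptive neighbors. If the $k$-th pull occurs in round $t$, their reward vectors are $\boldsymbol r^t$ and $\boldsymbol r^{t-1}$. Average Eq. (2) and sum over $k\le n_0$.

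For (c), let $\bar\xi_t(\boldsymbol a,\boldsymbol y)=(\pi(\boldsymbol a|\boldsymbol y)-e^\epsilon\pi(\boldsymbol a|\boldsymbol y'))_+$, where $\boldsymbol y'$ is $\boldsymbol y$ with entry $t$ flipped. Then $\xi_t\le\bar\xi_t(\boldsymbol a,\boldsymbol r^t)$, so
$$\sum_{\boldsymbol a}\int_E\xi_t\,dW_{\boldsymbol a}\le V\sum_{\boldsymbol y}\mathrm{Ber}(\mu_1)^{\otimes n}(\boldsymbol y)\sum_{\boldsymbol a}\bar\xi_t(\boldsymbol a,\boldsymbol y)\le V\delta.\qquad■$$

In each application, the rounds are split into a fixed number of windows. Within a window, $Q_t$ is one law $Q$ that does not depend on $T$. The coupled pairs at successive pulls in that window can be read from an i.i.d. sequence. By the strong law, outside an event of probability $o(1)$, the following holds simultaneously for all $k\le CL$: the first $k$ pulls of arm $i$ in the window contain $k\,TV(D_i,Q)+o(L)$ revisions and contribute $k\,\kappa(Q,G)+o(L)$ to $\Gamma$. We always remove this exceptional event from $E$.

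**Theorem 5** *Every consistent table private policy satisfies $\Pr[N_i(T)\le cL]\to0$ for all $i\ge2$ and $c<c_i^{\rm tab}$. Consequently,*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\sum_{i\ge2}\Delta_ic_i^{\rm tab}.$$
*The same holds for adaptively private policies with $c_i^{\rm ad}$. If $I$ is Bernoulli, consistency on Bernoulli instances suffices.*

**Proof** (adaptive privacy) Choose $c'$ with $0<c<c'<c_i^{\rm ad}$. Since $\mathcal I_i(c',0)<1$, there is an admissible pair with $c\kappa(Q,G)<1$ such that either $Q=D_i$ or $\epsilon c\,TV(D_i,Q)<\gamma$. Apply Lemma 4(b) with $n=T$, $Q_t=Q$ and $n_0=cL$. We may take $g=(c\kappa(Q,G)+o(1))L$ and $h_t=(\epsilon c\,TV(D_i,Q)+o(1))L$. The first term tends to zero by Eq. (4), and so does Err.

(table privacy) We fix two alternatives, find an exploration schedule that occurs with non-vanishing probability, and fit the revisions to that schedule.

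*Step 1: the alternatives.* We choose admissible pairs $(Q^1,G^1)$ and $(Q^2,G^2)$ with costs $\kappa_1,\kappa_2$, an integer $M$, and a multiple $v\ge0$ of $1/M$. We require $v=0$ if $\gamma=0$, and $v+2/M<u$ otherwise. With $x=v/\kappa_1$, we also require that either $c<x$, or
$$c>x,\qquad \epsilon\,TV(D_i,Q^2)\le\kappa_1,\qquad x\kappa_2+(c-x)KL(D_i\|G^2)<1.\tag{5}$$

If $c<u/d_i$, we obtain $c<x$ by taking $v$ close to $u$ and $\kappa_1$ close to $d_i$. Otherwise, increase $c$ slightly so that $u/d_i<c<c_i^{\rm tab}$. Then $u=\gamma<1$ and $\mathcal I_i(u/d_i,c-u/d_i)<1$. This supplies a second pair with $\epsilon\,TV(D_i,Q^2)\le d_i$, where we take $Q^2=D_i$ if $\gamma=0$. The same choice of $v$ and $\kappa_1$ now gives Eq. (5).

*Step 2: the schedule.* For $1\le j\le M$, window $j$ consists of the rounds in $(T^{(j-1)/M},T^{j/M}]$, with round 1 added to window 1. Suppose that $\limsup\Pr[N_i(T)\le cL]>0$. By compactness, there are $n_1,\dots,n_M\ge0$ with sum at most $c$ and the following property. For every $\eta>0$, the event $F_\eta$ that each window $j$ contains $(n_j\pm\eta)L$ pulls of arm $i$ satisfies $\limsup\Pr[F_\eta]>0$.

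*Step 3: the revisions.* We select a last window $J$, a pair $(Q,G)$, and weights $\theta_j\in[0,1]$.

- Suppose that $\kappa_1\sum_{j\le J}n_j<J/M$ for some $1\le J\le vM$. Take the least such $J$, the first pair, and $\theta_j=1$ for all $j\le J$.
- Otherwise, $\sum_{j\le vM}n_j\ge x$, so Eq. (5) holds. Take $J=M$ and the second pair. Choose weights with $\sum_{l\le j}\theta_ln_l=\min\{x,\sum_{l\le j}n_l\}$ for all $j$, and $\theta_j=0$ for $j>vM$.

In window $j$ use the law $Q_{(j)}=\theta_jQ+(1-\theta_j)D_i$. We have
$$\sum_{j\le J}n_j\,\kappa(Q_{(j)},G)<J/M.\tag{6}$$
In the first case this is the choice of $J$. In the second it follows from Eq. (5) and the convexity of $\kappa$ in $Q$.

In both cases, $\kappa_1\sum_{l\le J}\theta_ln_l\le v$. Also, if $\theta_j>0$, then $\kappa_1\sum_{l<j}\theta_ln_l\ge(j-1)/M$. Since $\epsilon\,TV(D_i,Q)\le\kappa_1$, subtraction gives
$$\epsilon\sum_{l=j}^Jn_l\,TV(D_i,Q_{(l)})\le v-\frac{j-1}M\qquad\text{whenever }\theta_j>0.\tag{7}$$

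*Step 4: the contradiction.* Apply Lemma 4(a) to $F_\eta$, with $n=\lfloor T^{J/M}\rfloor$ and $\eta$ small. By Eqs. (6) and (7), we may take $g=(J/M-\eta)L$, and $h_t=(v-(j-2)/M)L$ for $t\in U$ in window $j$. The first term of the lemma tends to zero by Eq. (4).

If $v=0$, then $U$ is empty. Otherwise, since window $j$ has at most $T^{j/M}$ rounds,
$$\mathrm{Err}\le M\delta\,T^{v+2/M}\to0.\tag{8}$$
Thus $\Pr[F_\eta]\to0$, contradicting Step 2.

For Bernoulli $I$, all pairs can be taken Bernoulli, as in Lemma 3. ■

**Theorem 6** *Let $I$ be a Bernoulli instance with all means in $(0,1)$ and $d_i<K_i$ for some $i$. Consider a consistent policy.*

*(a) If it is view private and $\gamma>N-1$, then $\liminf Reg(T)/\log T>C_0$.*

*(b) If it does not depend on $T$ and is $(\epsilon,\delta_t)$-table private at every horizon, with $\delta_t=O(t^{-1-\beta})$ for some $\beta>0$, then $\limsup Reg(T)/\log T>C_0$.*

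**Proof** The case $v=0$ of the preceding proof uses no privacy. It gives the classical bound $\Pr[N_j(T)\le cL]\to0$ for $c<1/K_j$. So if the conclusion fails, then $N_j(T)/L\to1/K_j$ in probability for every $j\ge2$. This holds along a subsequence in (a), and along all $T$ in (b).

We use $Q=\mathrm{Ber}(z)$ and $G=\mathrm{Ber}(m)$, with $z$ slightly above $\mu_i$ and $m$ slightly above $\mu_1$. For such $z$ we have $\phi(z)<K_i$.

(a) Fix $\beta\in(0,1)$ with $N-1+2\beta<\gamma$. By the strong law, with probability tending to one,
$$\max_{n\le T}\sum_{t\le n}\log\frac{\mathrm{Ber}(\mu_{a_t})(r_t)}{\mathrm{Ber}(\mu_1)(r_t)}\le\sum_{j\ge2}N_j(T)K_j+o(L)=(N-1+o(1))L.$$
A revision changes a zero to a one, which only decreases these partial sums. Every mixture of $Q$ and $D_i$ has density at most $z/\mu_i$ with respect to $D_i$. Since $N_i(T)=O(L)$, for $z$ close enough to $\mu_i$ the hypothesis of Lemma 4(c) holds with $V=T^{N-1+\beta}$, outside an event of probability $o(1)$.

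Choose $M$ and a multiple $v>0$ of $1/M$ with $v+2/M<\beta$. Take $m$ close enough to $\mu_1$ that some $c\ne v/\kappa(Q,G)$ satisfies
$$\frac1{K_i}<c<\frac v{\kappa(Q,G)}+\frac{1-v}{kl(\mu_i,m)}.$$
With both pairs equal to $(Q,G)$, either $c<x$ or Eq. (5) holds. Repeat Steps 2–4 using Lemma 4(c). The bound in Eq. (8) is multiplied by $V$ and still tends to zero. Hence $\Pr[N_i(T)\le cL]\to0$, a contradiction.

(b) Take $Q_t=D_i$ for $t\le\sqrt T$ and $Q_t=Q$ afterwards. With probability tending to one, each of these two windows contains $(1+o(1))L/(2K_i)$ pulls of arm $i$. Choose $z$ with $\epsilon(z-\mu_i)/K_i<\beta/4$, and then $m$ with $\kappa(Q,G)+kl(\mu_i,m)<2K_i$.

Lemma 4(a) applies with $\Pr[E]\to1$, $g=(1-\eta)L$ for some $\eta>0$, and $h_t=\beta L/4$. Its first term tends to zero, and $\mathrm{Err}=O(T^{\beta/4-\beta/2})$. This is a contradiction. ■

## 5. Private Tests for Verifying a Guess

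Our policies use two published results.

**Fact 1** (Sajed and Sheffet, 2019) *For every horizon $T$, the policy DP-SE satisfies $\pi(\boldsymbol a|\boldsymbol r)\le e^\epsilon\pi(\boldsymbol a|\boldsymbol r')$ whenever $\boldsymbol r,\boldsymbol r'$ differ in one entry. Its regret on each fixed instance is $O(\log T)$.*

**Fact 2** (Geng et al., 2020) *Let $Z$ have density proportional to $e^{-\epsilon|z|}$ on $[-R,R]$, where $R=\frac1\epsilon\log(1+\frac{e^\epsilon-1}{2\delta})$, and $R=\infty$ if $\delta=0$. Adding $Z$ to a statistic of sensitivity one is $(\epsilon,\delta)$-differentially private.*

Note that $\Pr[Z\le-z]=\Pr[Z\ge z]\le e^{-\epsilon z}$ for $z\ge0$, and $\epsilon R/L\to\gamma$.

Put $\eta=L^{-1/10}$ and $q=\lceil\log L\rceil$. We round each reward at random to an adjacent point of the grid $\{0,1/q,\dots,1\}$, preserving its mean. The rounded law $\tilde D_i$ converges weakly to $D_i$. Once the rounding coin of each round is fixed, neighbors remain neighbors in all three senses. So the privacy proofs may assume that rewards lie on the grid.

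A *guess* is a list of grid laws $\hat D_1,\dots,\hat D_N$. Its *leader* $b$ is an arm of largest guessed mean, and its *threshold* is $m=\mathrm{mean}(\hat D_b)-3\eta$. The guess is *accurate* if $TV(\hat D_j,\tilde D_j)\le\eta$ for all $j$. For large $L$, accuracy implies $b=1$ and $\mu_1-4\eta\le m\le\mu_1-2\eta$.

Let $P$ be the empirical law of $n$ samples of arm $i$, and put $\rho_i(P)=(TV(P,\hat D_i)-3\eta)_+$. We use two tests.

- The *noisy test* passes if $n\,TV(P,\hat D_i)+Z\le3\eta n$. The statistic $n\,TV(P,\hat D_i)$ has sensitivity one.
- The *exact test* passes if $\rho_i(P)=0$.

For a grid law $G$, define the following sums over all empirical laws $P$ of $n$ grid points, with value one when $n=0$:
$$\alpha_i(n,G)=\sum_{P:\,n\rho_i(P)\le R}e^{-n[\epsilon\rho_i(P)+KL(P\|G)]},\qquad \beta_i(n,G)=\sum_{P:\,\rho_i(P)=0}e^{-nKL(P\|G)}.$$

**Lemma 7** *Suppose that $n$ samples are independent and that the average of their laws is $G$. They pass the noisy test with probability at most $\alpha_i(n,G)$, and the exact test with probability at most $\beta_i(n,G)$.*

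**Proof** Only empirical laws $P\ll G$ can occur. Put $f=dP/dG$. By the AM–GM inequality, $\mathbb E\prod_jf(X_j)\le(\int f\,dG)^n=1$. If the empirical law is $P$, this product equals $e^{nKL(P\|G)}$. So $P$ occurs with probability at most $e^{-nKL(P\|G)}$. Now use the tail bound and the support of $Z$. ■

**Lemma 8** *Fix $x,y\ge0$ and $i\ge2$. Uniformly over accurate guesses and grid laws $G$ with mean at least $m$,*
$$\alpha_i(\lceil xL\rceil,G)\,\beta_i(\lceil yL\rceil,G)\le\exp\big(-(\mathcal I_i(x,y)-o(1))L\big).$$

**Proof** Each sum has $e^{o(L)}$ terms, so it suffices to bound a product of two terms. We omit a factor if its sample size is zero. Take any sequence of accurate guesses, laws $G_L$, and empirical laws $P_L,P'_L$ indexing terms of the two sums.

By weak compactness, every subsequence has a further subsequence on which $P_L\to Q$ and $G_L\to G$. We also have $\hat D_i\to D_i$ and $P'_L\to D_i$, and the mean of $G$ is at least $\mu_1$.

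Both $TV$ and $KL$ are jointly lower semicontinuous under weak convergence. Therefore the constraint $\lceil xL\rceil\rho_i(P_L)\le R$ gives $\epsilon x\,TV(D_i,Q)\le\gamma$. Likewise, the negative logarithm of the product, divided by $L$, has lower limit at least $x\kappa(Q,G)+yKL(D_i\|G)\ge\mathcal I_i(x,y)$. ■

## 6. Algorithms that Attain the Lower Bounds

Algorithm 1 has one version for each definition of privacy. Its *requirement* must hold for every grid law $G$ with mean at least $m$.

| Version | Used when | Test steps | Block length $B$ | Requirement for arm $i$ |
|---|---|---|---|---|
| Adaptive | any $\gamma$ | 4 | none | $\alpha_i(n_i,G)\le e^{-L}$ |
| Table | $0<\gamma<1$ | 4 and 5 | $\lceil1/\delta\rceil$ | $\alpha_i(n_i,G)\le\delta$ and $\alpha_i(n_i,G)\beta_i(n'_i,G)\le e^{-L}$ |
| View | $\gamma\le N-1$ | 5 | $\lceil L\rceil$ | $\beta_i(n'_i,G)\le\min\{e^{-L},(\delta/2)^{1/(N-1)}\}$ |

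**Algorithm 1** Certify$(L,\delta)$

1. Pull each arm $\lceil\sqrt L\rceil$ times. Add Laplace noise of scale $2/\epsilon$ to each count in its histogram, and divide by the sample size. Let $\hat D_i$ be an $\ell_1$-nearest probability vector. This determines $b$ and $m$.
2. Pull $b$ another $\lceil L^2\rceil$ times and add Laplace noise of scale $1/\epsilon$ to the reward sum. Fail if the noisy average is below $m+\eta$.
3. For each $i\ne b$, choose sample sizes in $[\sqrt L,L^2]$ for the test steps used, with the least total that meets the requirement. Fail if there are none.
4. Pull each $i\ne b$ exactly $n_i$ times. After all these pulls, apply the noisy tests with independent noises. Fail unless all pass.
5. Give each $i\ne b$ a total of $n'_i$ blocks of $B$ rounds. In each block, pull $i$ in one uniformly random round and $b$ in the others. After all blocks, apply the exact test to each arm's $n'_i$ samples. In the view version, the test of $i$ also requires that the rewards of $b$ in its blocks sum to at least $mn'_iB$. Fail unless all tests pass.
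6. Return $b$.

The policy **DP-Certify** runs Certify$(\log T,\delta)$. If an arm is returned, it pulls that arm until the horizon. After a failure it starts DP-SE afresh.

**Lemma 9** *Each version of DP-Certify is $(\epsilon,\delta)$-private in the corresponding sense, even if the outcome of Certify is published.*

**Proof** (adaptive version) Add all noisy statistics to the transcript. Its density is a product $p_1p_2p_3$, whose factors correspond to Steps 1–2, Step 4, and the rounds after Certify. Along any transcript, neighboring environments change at most one reward and hence at most one factor.

The Laplace mechanism and Fact 1 give $p_1\le e^\epsilon p'_1$ and $p_3\le e^\epsilon p'_3$. Therefore
$$(p_1p_2p_3-e^\epsilon p'_1p'_2p'_3)_+\le p_1\,(p_2-e^\epsilon p'_2)_+\,p_3.$$
The pulls in Step 4 are fixed when that step begins. So the two environments change at most one of its statistics, by at most one. By Fact 2, the right side integrates to at most $\delta$.

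(table version) Let the tables differ in round $t$. The length of each step is fixed when it begins. Condition on everything before the step containing $t$, which has the same law under both tables. Here the rounds after Certify count as one step.

Outside Step 5, the reward in round $t$ is ignored, or enters one private release, or enters DP-SE. In Step 5 it is used with probability at most $1/B\le\delta$, and otherwise the two runs can be coupled to agree.

(view version) Condition in the same way. Only a change within Step 5 needs a new argument. Fix any reward list. The test of arm $i$ can pass only if the list has average at least $m$ over that arm's blocks.

In that case the sampled rewards are independent, and the average of their laws has mean at least $m$. By Lemma 7, the test passes with probability at most $(\delta/2)^{1/(N-1)}$. The $N-1$ tests are independent, so all pass with probability at most $\delta/2$.

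Run the two neighboring lists with the same random positions. With probability at least $1-\delta$, both runs fail at the end of Step 5, and their actions can be coupled to agree throughout. ■

**Lemma 10** *For large $L$, each version of Certify fails with probability $O(e^{-L^{1/4}})$ and returns a suboptimal arm with probability at most $e^{-L}$. Its expected regret is at most $(\sum_{i\ge2}\Delta_ic_i+o(1))L$, where $c_i$ is $c_i^{\rm ad}$, $c_i^{\rm tab}$ or $1/K_i$ for the three versions respectively.*

**Proof** Hoeffding's inequality and the Laplace tail bound, applied to each histogram entry, show that the guess is inaccurate with probability at most $e^{-L^{1/4}}$ for large $L$.

*Accurate guesses.* We first bound the sample sizes using Lemma 8.

- In the adaptive version, any $x>c_i^{\rm ad}$ has $\mathcal I_i(x,0)>1$ by Eq. (3). So $n_i=\lceil xL\rceil$ eventually meets the requirement.
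- In the table version, take $y>0$ with $\mathcal I_i(\gamma/d_i,y)\ge1$, and any $s>1$. Eq. (3) gives $\mathcal I_i(s\gamma/d_i,0)>\gamma$ and $\mathcal I_i(s\gamma/d_i,sy)>1$. So $n_i=\lceil s\gamma L/d_i\rceil$ and $n'_i=\lceil syL\rceil$ eventually meet the requirement.
- In the view version, $\mathcal I_i(0,y)=yK_i$ and $\gamma/(N-1)\le1$. So $n'_i=\lceil yL\rceil$ eventually suffices for any $y>1/K_i$.

Thus Step 3 assigns at most $(c_i+o(1))L$ pulls to arm $i$. Step 1 costs $O(\sqrt L)$, and pulls of $b=1$ cost nothing.

Each test has $n\ge\sqrt L$ samples. It passes if their empirical law is within $\eta$ of $\tilde D_i$ and, for a noisy test, $Z\le\eta n$. These conditions fail with probability at most $2^{q+1}e^{-2n\eta^2}+e^{-\epsilon\eta n}$. The checks on the rewards of $b$ have a margin of at least $\eta$ per round, so Hoeffding's inequality and the Laplace tail bound apply to them as well. The total failure probability is $O(e^{-L^{1/4}})$.

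*Inaccurate guesses.* Condition on a guess with $b\ne1$. If $\mu_b\le m$, Step 2 passes with probability $e^{-\Omega(L^2\eta^2)}\le e^{-2L}$. If $\mu_b>m$, then $\mu_1>m$, so the requirement applies to $G=\tilde D_1$. By Lemma 7, arm 1 passes its tests with probability at most $e^{-L}$. This bounds the probability of returning a wrong arm.

All steps last $O(L^3)$ rounds except Step 5 of the table version, which lasts $O(L^2/\delta)$ rounds. That step costs $O(L^2)$ if $b=1$. If $b\ne1$, the two cases above show that it is reached with probability at most $\max\{e^{-2L},\delta\}=\delta$. Hence inaccurate guesses contribute $O(L^3e^{-L^{1/4}})=o(1)$ to the expected regret. ■

**Theorem 11** *For every $\gamma\in[0,\infty]$ there are a table private policy and an adaptively private policy such that, on every instance,*
$$\lim_{T\to\infty}\frac{Reg(T)}{\log T}=\sum_{i\ge2}\Delta_ic_i^{\rm tab}\qquad\text{and}\qquad\lim_{T\to\infty}\frac{Reg(T)}{\log T}=\sum_{i\ge2}\Delta_ic_i^{\rm ad},$$
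*respectively. For $\gamma\le N-1$ there is a view private policy whose limit is $C_0$ on every instance.*

**Proof** Use DP-Certify, which is private by Lemma 9. By Lemma 10 and Fact 1, the rounds after Certify cost at most $Te^{-L}+O(Le^{-L^{1/4}})=O(1)$ in expectation. For table privacy with $\gamma=0$ or $\gamma\ge1$, use the adaptive version, since the two coefficients then agree. Section 4 gives the matching lower bounds. ■

Together with Lemma 3 and Theorem 5, this proves Eq. (1).

**Remark 12** *The savings under the weaker definitions come from weaker protection. The table policy uses the rewards of $O(\log T)$ randomly chosen users without noise. The view policy reaches Step 6 with probability tending to one on every instance, but with probability at most $\delta/2$ on every fixed list. It could disclose every later reward and remain view private. This supports the concern of Wang and Zhu (2024) that a definition with $\delta>0$ must account for the dependence of rewards on actions.*

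## 7. An Algorithm for an Unknown Horizon

A uniform $\delta\le1/T$ keeps the sum of all users' $\delta$ parameters bounded, and by Theorem 5 it costs as much as pure privacy. The next theorem shows that a bounded sum is asymptotically free if it is divided unevenly. By Theorem 6(b), the exponent of $t$ cannot be increased.

**Theorem 13** *Suppose that $\delta_t\ge a/(t\log^C(t+1))$ for constants $a,C>0$. There is a policy that does not depend on $T$, is $(\epsilon,\delta_t)$-table private at every horizon, and satisfies $Reg(T)/\log T\to C_0$ on every instance.*

**Proof** The policy proceeds in epochs $k=3,4,\dots$. Let $M_k=O(k^2)$ be a deterministic bound on the length of the adaptive version of Certify$(k,\cdot)$. Put
$$\sigma_k=\sum_{\sqrt k<j<k}j=\Big(\frac12-o(1)\Big)k^2,\qquad B_k=\lceil e^{\sigma_k-k}\rceil.$$
Epoch $k$ consists of $M_k$ blocks of length $B_k$. It ends at a fixed time $t_k\le k^{O(1)}B_k$. Hence
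$$\delta'_k=\min\Big\{\frac12,\;B_k\min_{t\le t_k}\delta_t\Big\}\ge k^{-O(1)}.$$

Reserve one uniformly random round in each block, and run the adaptive version of Certify$(k,\delta'_k)$ on the reserved rounds. If there are earlier epochs $j>\sqrt k$ and all of them returned the same arm, pull that arm in every round that Certify does not use. Otherwise run a fresh DP-SE on the unreserved rounds, and pull a fixed arm in unused reserved rounds.

(privacy part) Let round $t$ lie in epoch $k$. Condition on the earlier epochs and the reserved positions. The two routines of epoch $k$ then read disjoint sets of rows, and later epochs use only the outcome of Certify.

If $t$ is unreserved, the conditional guarantee is $(\epsilon,0)$. If it is reserved, which has probability $1/B_k$, the guarantee is $(\epsilon,\delta'_k)$ by Lemma 9. Averaging gives $(\epsilon,\delta'_k/B_k)$, and $\delta'_k/B_k\le\delta_t$.

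(regret part) Since $\log(1/\delta'_k)/k\to0$, Lemma 10 applies with $L=k$ and $\gamma=0$. The runs of Certify through epoch $k$ therefore cost at most $(C_0+o(1))k^2/2$.

These runs are independent. For large $k$, the runs consulted by epoch $k$ agree on a wrong arm with probability at most $e^{-\sigma_k}$. The resulting costs $M_kB_ke^{-\sigma_k}$ have a finite sum. The consulted runs fail to return a common arm with probability $O(ke^{-k^{1/8}})$. In that case the other rounds of the epoch cost $O(k^2)$ by Fact 1, and these costs also have a finite sum.

If round $T$ lies in epoch $k$, then $\log T\ge\log B_{k-1}=(1/2-o(1))k^2$. Thus $Reg(T)\le(C_0+o(1))\log T$, and the classical lower bound gives the limit. ■

## 8. Conclusions

We have found the optimal coefficient of $\log T$ under table and adaptive $(\epsilon,\delta)$-privacy, for all reward distributions on $[0,1]$ and every polynomial rate of $\delta$. For view privacy, and for table privacy with an unknown horizon, we have found the exact exponent up to which privacy is asymptotically free. The optimal coefficients beyond those two thresholds remain open.

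Our error terms are $o(\log T)$ and depend on the instance. The results therefore do not replace the finite-time bounds of Wang and Zhu (2024), and they do not identify the lower-order cost of a fixed $\delta$.
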